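# The link between Gaussian fields and Gaussian Markov random fields: a short proof from one projection identity

Claude

*Autonomous unpublished manuscript*

**Summary.** The stochastic partial differential equation (SPDE) approach replaces a Matérn field of integer order $\alpha$ by a finite element field $x_n$ with a known precision matrix. Lindgren, Rue and Lindström (2011) justified this with three theorems. Their proofs treat $\alpha=1$, $\alpha=2$ and the recursion for higher orders separately, and rely on a stochastic Green's identity and a spectral lemma.

We show that the three theorems are one statement about a Galerkin equation driven by a Gaussian field on the Sobolev space $\mathcal H^1$, and that this statement follows in a few lines from a projection identity. We assume only a scale parameter $\kappa>0$, Neumann boundaries and a dense sequence of approximating spaces. As in the original proofs, $(\kappa^2-\Delta)x_n$ is tested against functions in $\mathcal H^1$. An example shows that its convergence against all $\mathrm L^2$ functions, which the original statements literally assert, can fail. For linear elements on flat simplices with edges at most $h$, we also show that the Markov approximation changes the covariances of test integrals by $\mathcal O(h^2)$, for every integer order and with no condition on the angles.

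**Keywords:** Finite elements, Gaussian fields, Gaussian Markov random fields, Mass lumping, Stochastic partial differential equations, Weak convergence.

## 1. Introduction

Matérn fields are convenient for spatial modelling, while Gaussian Markov random fields (GMRFs) are convenient for computing. Lindgren et al. (2011), henceforth LRL, connected the two by applying finite elements to the SPDE of Whittle (1963); Lindgren et al. (2022) survey the many later uses. The connection is Main Result 2 of LRL. Its precise form consists of their Thm. 2, which gives the precision matrices, Thm. 3, which gives weak convergence for $\alpha=1,2$, and Thm. 4, which carries convergence through the recursion.

The proofs in LRL use two preparatory results: a Green's identity for generalised fields, whose proof is sketched, and a half-Laplacian identity obtained from eigenfunction expansions and boundary integrals. Three covariance calculations and three convergence arguments follow. Later work has concentrated on rates and on fractional orders (Bolin et al., 2020; Cox and Kirchner, 2020; Sanz-Alonso and Yang, 2022; Almeida-Sousa et al., 2026). It reaches stronger conclusions, but needs eigenvalue asymptotics and quantitative assumptions on the approximating spaces. It therefore does not contain the theorems of LRL, which require only density.

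Our purpose is to prove those theorems by a single argument, in three steps:

(a) Allow the right-hand side of the SPDE to be a Gaussian field on $\mathcal H^1$. The least squares method for $\alpha=1$ then becomes a Galerkin method, and the three cases merge.

(b) Note that a finite element field cannot distinguish a test function from its projection onto the finite element space.

(c) Let the projections tend to the identity.

The ingredients are classical. Steps (b) and (c) are the convergence mechanism of Céa (1964), and both the projection and the dual problem that we use appear in LRL. Sheffield (2007, Sec. 4.2) obtains the discrete Gaussian free field by projection, which is in essence the case $\alpha=1$. Lasanen et al. (2016) reduce Galerkin convergence under white noise to convergence for regular data, and Bakka (2019, Sec. 10) gives the precision matrix for a general Gaussian right-hand side. Our contribution is the reduction (a), which uses the normal equations of least squares, and the resulting single proof. We use no result of LRL. The only tools beyond Hilbert space geometry are the Banach–Steinhaus theorem and the existence of the positive square root of a bounded positive operator.

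Sec. 2 states the results and gives the argument in outline. Sec. 3 describes extensions, Sec. 4 contains the counterexample, and Sec. 5 is a discussion. The appendices hold the definitions (A), the precise theorems (B) and the proofs (C). The main theorem is proved in full in App. C.1 and C.2.

## 2. Preliminaries and main results

### 2.1. The SPDE and its finite element representation

Let $\Omega$ be a Euclidean domain, a Riemannian manifold or a triangulated surface, with or without boundary, and fix $\kappa>0$. Write $H=\mathrm L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $V=\mathcal H^1(\Omega)$, with inner product

$$a(u,v)=\kappa^2\langle u,v\rangle+\langle\nabla u,\nabla v\rangle \tag{1}$$

and norm $\|\cdot\|_V$. The model is

$$\mathcal L^{\alpha/2}x=\mathcal W,\qquad \mathcal L=\kappa^2-\Delta,\qquad \alpha=1,2,\dots, \tag{2}$$

with Neumann boundary conditions and Gaussian white noise $\mathcal W$.

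Let $V_n\subset V$ be finite dimensional with basis $\{\psi_k\}$, and let $P_n$ be the $a$-orthogonal projection onto $V_n$. The sequence $\{V_n\}$ is *dense* if $\|P_nv-v\|_V\to0$ for every $v\in V$. Define

$$C_{ij}=\langle\psi_i,\psi_j\rangle,\qquad G_{ij}=\langle\nabla\psi_i,\nabla\psi_j\rangle,\qquad K_{ij}=a(\psi_i,\psi_j)=\kappa^2C_{ij}+G_{ij}.$$

The representation $x_n=\sum_k\psi_kw_k$ of LRL is the least squares solution of (2) for $\alpha=1$ and the Galerkin solution for $\alpha=2$. For $\alpha\ge3$ it is the Galerkin solution of $\mathcal Lx=y_n$, where $y_n$ is the representation of order $\alpha-2$.

### 2.2. Main results

The first result is the theorem of LRL. Its precise form is Thm. 2 in App. B.

**Main result 1.** *The weights $\boldsymbol w$ are centred Gaussian, with precision matrices*

$$\boldsymbol Q_1=\boldsymbol K,\qquad \boldsymbol Q_2=\boldsymbol K\boldsymbol C^{-1}\boldsymbol K,\qquad \boldsymbol Q_\alpha=\boldsymbol K\boldsymbol C^{-1}\boldsymbol Q_{\alpha-2}\boldsymbol C^{-1}\boldsymbol K\quad(\alpha\ge3). \tag{3}$$

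*If $\{V_n\}$ is dense, then $x_n\to x$ and $\mathcal L^{1/2}x_n\to\mathcal L^{1/2}x$ weakly against test functions in $H$, and $\mathcal Lx_n\to\mathcal Lx$ weakly against test functions in $V$. The same convergence holds for the Galerkin step with any Gaussian inputs $y_n$ that converge weakly on $H$.*

The reason is that all three constructions impose the same condition: for $v\in V_n$, the variable $a(v,x_n)$ has the law of a given Gaussian variable $Z_n(v)$. Only $Z_n$ changes.

| Construction | $Z_n(v)$ | Covariance $\boldsymbol M$ of $(Z_n(\psi_k))_k$ |
|---|---|---|
| $\alpha=2$ | $\langle v,\mathcal W\rangle$ | $\boldsymbol C$ |
| $\alpha=1$ | $\langle\mathcal L^{1/2}v,\mathcal W\rangle$ | $\boldsymbol K$ |
| recursion | $\langle v,y_n\rangle$ | $\boldsymbol C\boldsymbol Q_{\alpha-2}^{-1}\boldsymbol C$ |

Testing with the basis functions gives the precision $\boldsymbol K\boldsymbol M^{-1}\boldsymbol K$, which is (3). Testing with an arbitrary $v\in V$ gives

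$$a(v,x_n)=a(P_nv,x_n)\overset d=Z_n(P_nv), \tag{4}$$

and convergence follows because $P_nv\to v$.

To obtain a GMRF, LRL replace $\boldsymbol C$ by the diagonal matrix with entries $\widetilde C_{kk}=\langle\psi_k,1\rangle$. The second result, made precise in Thm. 3, justifies this step.

**Main result 2.** *For piecewise linear elements on a finite triangulation by flat simplices with edges at most $h$, and for fixed $\kappa$ and $\alpha$, replacing $\boldsymbol C$ by $\widetilde{\boldsymbol C}$ changes the covariances of the test integrals in Main result 1 by $\mathcal O(h^2)$. The constant does not depend on the triangulation.*

Some comments are in order.

(a) The spaces need not be nested, $\Omega$ need not be compact, and no elliptic regularity is used. The basis functions need not have zero normal derivative.

(b) Def. 8 of LRL asks for test functions in $H$ throughout, but their proofs for $\mathcal Lx_n$ use test functions in $V$. Some restriction is unavoidable. For piecewise linear functions on an interval, $\mathcal Lx_n$ has point masses at the knots and is not a field on $H$. Sec. 4 shows that smooth basis functions do not rescue the claim.

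(c) Cut each cell of the unit square lattice along the same diagonal. Then $\widetilde{\boldsymbol C}=\boldsymbol I$, and $\boldsymbol G$ is the five-point stencil of $-\Delta$. With $\widetilde{\boldsymbol C}$ used throughout, (3) becomes $(\kappa^2\boldsymbol I+\boldsymbol G)^\alpha$, which is the convolution rule in Main Result 1 of LRL.

## 3. Extensions

### 3.1. Non-stationary and intrinsic models

The proof of Thm. 2 uses only that $(V,a)$ is a Hilbert space, densely and continuously embedded in $H$, and that $K_{ij}=a(\psi_i,\psi_j)$. It therefore applies to Dirichlet boundaries, and to spatially varying or anisotropic coefficients that are bounded and uniformly positive. It also applies with $\kappa=0$ and Neumann boundaries on a space of finite volume satisfying Poincaré's inequality, once $H$, $V$ and $V_n$ are restricted to functions with zero integral.

### 3.2. Rough test functions

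Proposition 1 in App. B settles what is true for $\mathcal Lx_n$ and test functions in $H$. Convergence always holds if $\mathcal L$ is replaced by its finite element version. For $\mathcal L$ itself, and basis functions in its domain, convergence holds exactly when the fields $\mathcal Lx_n$ are uniformly bounded on $H$.

## 4. Example: Divergence for a square integrable test function

The projection $P_n$ is known not to be $\mathrm L^2$-stable in general; see for instance Cox and Hausenblas (2018). Here is an explicit instance that meets every hypothesis of LRL.

Take $\Omega=[0,\pi]$, $\kappa=1$ and $\alpha=2$. Let $e_k(u)$ be $\cos(ku)$ normalised in $H$, so that $\mathcal Le_k=(1+k^2)e_k$. For $n\ge2$, let $V_n$ have the basis

$$e_0,\dots,e_{n-1},\qquad \phi_n=e_n+n^{-2}e_{n^3}.$$

These functions are smooth, their derivatives vanish at the boundary, and $\{V_n\}$ is dense. Both $\boldsymbol C$ and $\boldsymbol K$ are diagonal, so the weights are independent. Since $\|\phi_n\|\ge1$ and $a(\phi_n,\phi_n)=2n^2+1+n^{-4}\le3n^2$, the weight of $\phi_n$ has variance at least $1/(9n^4)$.

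The function $f=\sum_{j\ge2}j^{-1}e_{j^3}$ lies in $H$, and $\langle f,\mathcal L\phi_n\rangle\ge n^{-3}(1+n^6)\ge n^3$. Hence

$$\mathsf{Var}\langle f,\mathcal Lx_n\rangle\ge n^2/9\to\infty,\qquad\text{while}\qquad \mathsf{Var}\langle f,\mathcal W\rangle=\|f\|^2<\infty .$$

So part (II) of Thm. 3(a) in LRL is false when read with all test functions in $H$. The same goes for part (III) of their Thm. 4, since $x_n$ is also the Galerkin solution whose input is the $H$-orthogonal projection of $\mathcal W$ onto $V_n$.

## 5. Discussion

The stochastic Green's identity is not needed because derivatives of the exact field are always moved to the test function. The eigenfunction and boundary calculation is replaced by the short isometry argument of Lemma 2. The case distinctions reduce to reading off three covariance matrices.

Identity (4) also closes a gap. The proof of Thm. 4 in LRL equates the covariances of $\langle P_nf,y_n\rangle$ with those of $\langle f,y_n\rangle$. That would be exact for the $H$-orthogonal projection, but it is not for $P_n$. Lemma 1 controls the difference.

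For the Matérn recursion alone, one may instead write the covariance operator of $x_n$ as $(P_n\mathcal L^{-1})^\alpha$, as is done in equivalent form in the literature on rates, and pass to the limit. This presupposes (3) and does not cover general inputs.

Mass lumping is analysed by Almeida-Sousa et al. (2026), who obtain rates in a stronger norm and for fractional orders, assuming an inverse inequality. Thm. 3 is more modest, but it is elementary and has no mesh condition. We do not treat fractional orders, rates for the Galerkin error, the free boundaries of App. C.3 in LRL, or the error from replacing a curved manifold by a polyhedral one.

## A. Random fields and operator identities

### A.1. Gaussian fields on a Hilbert space

Only laws matter, so we place all random variables on one probability space, with measure $\mathsf P$.

**Definition 1 (Field).** A *field on a Hilbert space* $X$ is a bounded linear map $Z:X\to\mathrm L^2(\mathsf P)$ with Gaussian values. For a field $y$ on $H$ we write $\langle f,y\rangle$ for $y(f)$. White noise is the centred field on $H$ with $\mathsf{Var}\langle f,\mathcal W\rangle=\|f\|^2$.

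**Definition 2 (Weak convergence).** We write $Z_n\Rightarrow Z$ *on* $X$ if, for every $v\in X$, the mean and variance of $Z_n(v)$ converge to those of $Z(v)$.

Covariances then converge by polarisation. For $X=H$ these are the $\mathrm L^2(\Omega)$-bounded generalised fields and the weak convergence of LRL (Defs. 5 and 8). Restriction from $H$ to $V$ preserves both notions.

**Lemma 1.** *If $Z_n\Rightarrow Z$ on $X$, then $\sup_n\|Z_n\|<\infty$. If also $v_n\to v$ in $X$, then the mean and variance of $Z_n(v_n)$ converge to those of $Z(v)$.*

### A.2. The operator and its square root

The Riesz representation theorem defines a bounded map $T:H\to V$ by

$$a(Tf,v)=\langle f,v\rangle,\qquad v\in V. \tag{5}$$

This is the weak form of the Neumann problem $\mathcal L(Tf)=f$. Thus $\mathcal L=T^{-1}$, with domain $TH$, where $T$ is injective because $V$ is dense in $H$. The domain $TH$ is dense in $V$, since by (5) only $0$ is $a$-orthogonal to it.

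As $\langle f,Tg\rangle=a(Tf,Tg)$, the operator $T$ is self-adjoint and positive on $H$. Let $S$ be its positive square root, and set $\mathcal L^{1/2}=S^{-1}$. This agrees with the Fourier definition in LRL, because $T$ multiplies a Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda$ by $(\kappa^2+\lambda)^{-1}$, and acts as the corresponding Fourier multiplier on $\mathbb R^d$.

The next lemma is a case of Kato's second representation theorem (Kato, 1966, Ch. VI). We prove it directly.

**Lemma 2.** *$S$ is an isometry of $H$ onto $V$. Equivalently, $\mathcal L^{1/2}$ has domain $V$ and*

$$\langle\mathcal L^{1/2}u,\mathcal L^{1/2}v\rangle=a(u,v),\qquad u,v\in V. \tag{6}$$

## B. Hilbert space approximation

### B.1. Exact and approximate solutions

Operators act on a field through the test function: $\langle v,\mathcal Lx\rangle=\langle\mathcal Lv,x\rangle$ for $v\in TH$, and $\langle v,\mathcal L^{1/2}x\rangle=\langle\mathcal L^{1/2}v,x\rangle$ for $v\in V$. These maps are extended to further test functions by continuity.

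**Definition 3 (Weak solution).** Let $Z$ be a field on $V$. A field $x$ on $H$ *solves* $\mathcal Lx=Z$ if $\langle\mathcal Lv,x\rangle=Z(v)$ for all $v\in TH$.

Putting $v=Tf$ shows that there is exactly one solution. By Lemma 2 and the density of $TH$ in $V$, it satisfies

$$\langle f,x\rangle=Z(Tf),\qquad \langle f,\mathcal L^{1/2}x\rangle=Z(Sf),\qquad \langle v,\mathcal Lx\rangle=Z(v) \tag{7}$$

for $f\in H$ and $v\in V$. If the equation is imposed only in law, as in LRL, the solution is unique in law. In the same way, (2) means $\langle f,x\rangle=\langle S^\alpha f,\mathcal W\rangle$.

A Gaussian element $x_n$ of $V_n$ is, by (5), the solution for the field $a(\cdot,x_n)$. So (7) gives

$$\langle f,x_n\rangle=a(Tf,x_n),\qquad \langle f,\mathcal L^{1/2}x_n\rangle=a(Sf,x_n),\qquad \langle v,\mathcal Lx_n\rangle=a(v,x_n). \tag{8}$$

**Definition 4 (Finite element solutions).** Let $Z_n$ be a field on $V$. A Gaussian element $x_n=\sum_k\psi_kw_k$ of $V_n$ is a *Galerkin solution* of $\mathcal Lx=Z_n$ if

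$$\langle v,\mathcal Lx_n\rangle\overset d=Z_n(v)\quad\text{for all }v\in V_n. \tag{9}$$

It is a *least squares solution* of $\mathcal L^{1/2}x=\mathcal W$ if $\langle\mathcal L^{1/2}v,\mathcal L^{1/2}x_n\rangle\overset d=\langle\mathcal L^{1/2}v,\mathcal W\rangle$ for all $v\in V_n$.

By polarisation, these are the conditions on means and covariances in Def. 9 of LRL.

### B.2. Precisions and convergence

**Theorem 1 (Galerkin solutions).** *Let $Z_n$ be fields on $V$, and let $\boldsymbol z=(Z_n(\psi_k))_k$.*

(i) *The Galerkin solution $x_n$ of $\mathcal Lx=Z_n$ exists and is unique in law, with $\boldsymbol w\overset d=\boldsymbol K^{-1}\boldsymbol z$. If $\boldsymbol z\sim\mathsf N(\boldsymbol 0,\boldsymbol M)$ with $\boldsymbol M$ invertible, then $\boldsymbol w$ is centred with precision $\boldsymbol K\boldsymbol M^{-1}\boldsymbol K$.*

(ii) *Suppose that $\{V_n\}$ is dense and $Z_n\Rightarrow Z$ on $V$, and let $x$ solve $\mathcal Lx=Z$. Then*

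$$x_n\Rightarrow x\ \text{ on }H,\qquad \mathcal L^{1/2}x_n\Rightarrow\mathcal L^{1/2}x\ \text{ on }H,\qquad \mathcal Lx_n\Rightarrow\mathcal Lx\ \text{ on }V. \tag{10}$$

**Theorem 2 (LRL, Thms. 2–4).**

(a) *The Galerkin solution of $\mathcal Lx=\mathcal W$ has centred weights with precision $\boldsymbol K\boldsymbol C^{-1}\boldsymbol K$.*

(b) *The least squares solution of $\mathcal L^{1/2}x=\mathcal W$ has centred weights with precision $\boldsymbol K$.*

(c) *If $y_n=\sum_k\psi_k\eta_k$ with $\boldsymbol\eta\sim\mathsf N(\boldsymbol 0,\boldsymbol Q_y^{-1})$, the Galerkin solution of $\mathcal Lx=y_n$ has centred weights with precision $\boldsymbol K\boldsymbol C^{-1}\boldsymbol Q_y\boldsymbol C^{-1}\boldsymbol K$.*

*Now let $\{V_n\}$ be dense. Then (10) holds in cases (a) and (b). It also holds whenever $y_n\Rightarrow y$ on $H$, $x_n$ is the Galerkin solution of $\mathcal Lx=y_n$, and $x$ solves $\mathcal Lx=y$. Consequently (3) and (10) hold for the model (2), for every $\alpha=1,2,\dots$.*

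In Thm. 4 of LRL, $y$ and $x$ are introduced as solutions of $\mathcal L_yy=\mathcal E$ and $\mathcal L_y\mathcal Lx=\mathcal E$. These equations enter their proof only through the relation $\mathcal Lx=y$ in law, which we take as the hypothesis. The inputs $y_n$ need not be centred or lie in $V_n$.

**Proposition 1 (Rough test functions).** *Let $\{V_n\}$ be dense, let $y_n\Rightarrow y$ on $H$ (for instance $y_n=y=\mathcal W$), and let $x_n$ be the Galerkin solution of $\mathcal Lx=y_n$.*

(i) *Define $\mathcal L_nx_n\in V_n$ by $\langle v,\mathcal L_nx_n\rangle=a(v,x_n)$ for $v\in V_n$. Then $\mathcal L_nx_n\Rightarrow y$ on $H$.*

(ii) *If $V_n\subset TH$ for all $n$, then $\mathcal Lx_n\Rightarrow y$ on $H$ if and only if the fields $\mathcal Lx_n$ on $H$ have uniformly bounded norms.*

### B.3. The Markov approximation

**Theorem 3 (Mass lumping).** *Let $\Omega$ be triangulated by finitely many flat simplices with edges at most $h$, and let $\{\psi_k\}$ be the piecewise linear nodal basis. Let $\boldsymbol K'$ be either $\boldsymbol K$ or $\kappa^2\widetilde{\boldsymbol C}+\boldsymbol G$. For an integer $\alpha\ge1$, let $x_n$ and $\widetilde x_n$ have centred Gaussian weights with precisions $\boldsymbol Q_\alpha$ and*

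$$\widetilde{\boldsymbol Q}_\alpha=\boldsymbol K'(\widetilde{\boldsymbol C}^{-1}\boldsymbol K')^{\alpha-1}.$$

*Then $\widetilde{\boldsymbol Q}_\alpha$ has zero entries for vertices more than $\alpha$ edges apart. With $\epsilon=\kappa^2h^2/2$, and for all $u,v\in V$,*

$$\bigl|\mathsf{Cov}\{a(u,\widetilde x_n),a(v,\widetilde x_n)\}-\mathsf{Cov}\{a(u,x_n),a(v,x_n)\}\bigr|\le\frac{(1+\epsilon)^{2\alpha-1}-1}{\kappa^{2\alpha-2}}\,\|u\|_V\|v\|_V. \tag{11}$$

*In particular, if $\{V_n\}$ is dense and $h\to0$, then (10) holds with $\widetilde x_n$ in place of $x_n$.*

## C. Proofs

### C.1. The two lemmas

**Proof (Lemma 1).** For each $v$, the sequence $\mathsf E\{Z_n(v)^2\}$ converges and so is bounded. By the Banach–Steinhaus theorem, $c=\sup_n\|Z_n\|<\infty$. Hence $Z_n(v_n)-Z_n(v)$ has $\mathrm L^2(\mathsf P)$ norm at most $c\|v_n-v\|_X\to0$. That norm bounds both the difference of the means and the difference of the standard deviations. □

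**Proof (Lemma 2).** For $g=Sf$ we have $Sg=Tf\in V$, and by (5),

$$a(Sg,Sg)=a(Tf,Tf)=\langle f,Tf\rangle=\|g\|^2 .$$

So $S$ maps $SH$ isometrically onto $TH$. The first space is dense in $H$, since $S$ is self-adjoint and injective, and the second is dense in $V$. The map therefore extends to an isometry of $H$ onto $V$. The extension is $S$ itself, because convergence in $V$ implies convergence in $H$. □

### C.2. The main theorem

**Proof (Thm. 1).** For $v=\sum_kc_k\psi_k$, condition (9) reads $\boldsymbol c^{\mathsf T}\boldsymbol K\boldsymbol w\overset d=\boldsymbol c^{\mathsf T}\boldsymbol z$. It holds for all $\boldsymbol c$ exactly when $\boldsymbol K\boldsymbol w\overset d=\boldsymbol z$. The Gram matrix $\boldsymbol K$ is symmetric and invertible, which proves (i).

For (ii), let $v\in V$. Since $x_n\in V_n$,

$$a(v,x_n)=a(P_nv,x_n)\overset d=Z_n(P_nv).$$

As $P_nv\to v$ in $V$, Lemma 1 gives $a(\cdot,x_n)\Rightarrow Z$ on $V$. By (7) and (8), the three statements in (10) are this convergence at the test functions $Tf$, $Sf$ and $v$. □

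**Proof (Thm. 2).** We apply Thm. 1 to the three rows of the table in Sec. 2.2.

In (a), take $Z_n(v)=Z(v)=\langle v,\mathcal W\rangle$. Then $\boldsymbol M=\boldsymbol C$.

In (b), take $Z_n(v)=Z(v)=\langle\mathcal L^{1/2}v,\mathcal W\rangle$. By (6), this is a field on $V$, the least squares condition is (9), and $\boldsymbol M=\boldsymbol K$. By (7), the exact solution is $\langle f,x\rangle=\langle Sf,\mathcal W\rangle$, which is (2) for $\alpha=1$.

For the Galerkin step, take $Z_n(v)=\langle v,y_n\rangle$ and $Z(v)=\langle v,y\rangle$. Convergence on $H$ implies $Z_n\Rightarrow Z$ on $V$. In (c) we have $\boldsymbol z=\boldsymbol C\boldsymbol\eta$, so $\boldsymbol M=\boldsymbol C\boldsymbol Q_y^{-1}\boldsymbol C$.

Finally, $S^\alpha=S^{\alpha-2}T$, so the solution of order $\alpha$ solves $\mathcal Lx=y$ with $y$ the solution of order $\alpha-2$. Induction from (a) and (b) gives every order. □

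### C.3. Rough test functions

**Proof (Proposition 1).** Let $\Pi_n$ be the $H$-orthogonal projection onto $V_n$. Then $\Pi_nf\to f$ in $H$ for all $f\in H$, since $\{V_n\}$ is dense in $V$ and $V$ is dense in $H$. Now

$$\langle f,\mathcal L_nx_n\rangle=a(\Pi_nf,x_n)\overset d=\langle\Pi_nf,y_n\rangle,$$

so Lemma 1 gives (i).

In (ii), necessity is the first part of Lemma 1. Conversely, let $c$ bound the norms of $y$ and of all the $\mathcal Lx_n$. Replacing $f\in H$ by $v\in V$ changes all the means and standard deviations by at most $c\|f-v\|$. This can be made arbitrarily small, and convergence holds for $v$ by Thm. 2. □

### C.4. Mass lumping

The first step is an explicit form of the standard lumping estimate (Chen and Thomée, 1985). The same sum over edges appears in Burman et al. (2020).

**Proof (Thm. 3).** Sparsity holds because $\widetilde{\boldsymbol C}$ is diagonal and $\boldsymbol K'$ couples only adjacent vertices.

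Let $g=\sum_kc_k\psi_k$. Since $\psi_k\ge0$ and $\sum_k\psi_k=1$, inside each simplex

$$0\le\sum_k\psi_kc_k^2-g^2=\frac12\sum_{i,j}\psi_i\psi_j(c_i-c_j)^2\le\frac{h^2}2|\nabla g|^2 .$$

Here only vertices of that simplex contribute, and for them $|c_i-c_j|\le h|\nabla g|$. Integrating, and using the ordering of symmetric matrices, we get $\boldsymbol 0\le\widetilde{\boldsymbol C}-\boldsymbol C\le h^2\boldsymbol G/2$. Hence

$$\boldsymbol 0\le\kappa^2(\widetilde{\boldsymbol C}-\boldsymbol C)\le\epsilon\boldsymbol K,\qquad \boldsymbol K\le\boldsymbol K'\le(1+\epsilon)\boldsymbol K .$$

Put

$$\boldsymbol A=\kappa^2\boldsymbol K^{-1/2}\boldsymbol C\boldsymbol K^{-1/2},\qquad \widetilde{\boldsymbol A}=\kappa^2\boldsymbol K^{-1/2}\widetilde{\boldsymbol C}\boldsymbol K^{-1/2},\qquad \boldsymbol N=\boldsymbol K^{1/2}(\boldsymbol K')^{-1}\boldsymbol K^{1/2}.$$

In spectral norm, $\|\boldsymbol A\|\le1$, $\|\widetilde{\boldsymbol A}-\boldsymbol A\|\le\epsilon$ and $\|\boldsymbol N-\boldsymbol I\|\le\epsilon$. By (3), $\boldsymbol Q_\alpha=\boldsymbol K(\boldsymbol C^{-1}\boldsymbol K)^{\alpha-1}$, so

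$$\kappa^{2\alpha-2}\boldsymbol K^{1/2}\bigl(\widetilde{\boldsymbol Q}_\alpha^{-1}-\boldsymbol Q_\alpha^{-1}\bigr)\boldsymbol K^{1/2}=(\boldsymbol N\widetilde{\boldsymbol A})^{\alpha-1}\boldsymbol N-(\boldsymbol I\boldsymbol A)^{\alpha-1}\boldsymbol I .$$

Each product on the right has $2\alpha-1$ factors. Those of the second have norm at most $1$, and corresponding factors differ by at most $\epsilon$. Expanding the first product shows that the difference has norm at most $(1+\epsilon)^{2\alpha-1}-1$.

If $\boldsymbol p$ holds the weights of $P_nu$, then $a(u,\sum_k\psi_kw_k)=\boldsymbol p^{\mathsf T}\boldsymbol K\boldsymbol w$ and $|\boldsymbol K^{1/2}\boldsymbol p|=\|P_nu\|_V\le\|u\|_V$. The same holds for $v$, and (11) follows. The last claim is a consequence of (8), (11) and Thm. 2. □

## References

Almeida-Sousa, K. J. R., D. Bolin, and A. B. Simas (2026). Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise. arXiv:2608.08658.

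Bakka, H. (2019). How to solve the stochastic partial differential equation that gives a Matérn random field using the finite element method. arXiv:1803.03765.

Bolin, D., K. Kirchner, and M. Kovács (2020). Numerical solution of fractional elliptic stochastic PDEs with spatial white noise. *IMA Journal of Numerical Analysis 40*, 1051–1073.

Burman, E., P. Hansbo, and M. G. Larson (2020). Explicit time stepping for the wave equation using CutFEM with discrete extension. arXiv:2011.05386.

Céa, J. (1964). Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier 14*(2), 345–444.

Chen, C. M. and V. Thomée (1985). The lumped mass finite element method for a parabolic problem. *Journal of the Australian Mathematical Society, Series B 26*, 329–354.

Cox, S. and E. Hausenblas (2018). Pathwise space approximations of semi-linear parabolic SPDEs with multiplicative noise. arXiv:1812.07419.

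Cox, S. G. and K. Kirchner (2020). Regularity and convergence analysis in Sobolev and Hölder spaces for generalized Whittle–Matérn fields. *Numerische Mathematik 146*, 819–873.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Berlin: Springer.

Lasanen, S., L. Roininen, and J. M. J. Huttunen (2016). Elliptic boundary value problems with Gaussian white noise loads. arXiv:1603.00661.

Lindgren, F., D. Bolin, and H. Rue (2022). The SPDE approach for Gaussian and non-Gaussian fields: 10 years and still running. *Spatial Statistics 50*, 100599.

Lindgren, F., H. Rue, and J. Lindström (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach (with discussion). *Journal of the Royal Statistical Society, Series B 73*(4), 423–498.

Sanz-Alonso, D. and R. Yang (2022). Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. *SIAM/ASA Journal on Uncertainty Quantification 10*, 1323–1349.

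Sheffield, S. (2007). Gaussian free fields for mathematicians. *Probability Theory and Related Fields 139*, 521–541.

Whittle, P. (1963). Stochastic processes in several dimensions. *Bulletin of the International Statistical Institute 40*, 974–994.
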